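\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Hel}{\mathfrak{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\MISE}{\mathrm{MISE}}
\newcommand{\AMISE}{\mathrm{AMISE}}

\title{Sharp normal approximations for the multivariate inverse Gaussian distribution and the integrated squared error of its kernel estimator on half-spaces}
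\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper sharpens the main results of Belzile, Desgagn\'e, Genest and Ouimet on the multivariate inverse Gaussian (MIG) distribution and its kernel density estimator. Their Hellinger bound, whose constant is unspecified, is replaced by asymptotically exact formulas for the Hellinger and total variation distances to the Gaussian law, uniformly in the dimension $d$. For $d\ge2$, the integrated squared error of the estimator is determined to first order without requiring the target to vanish at the boundary. This yields necessary and sufficient conditions for consistency and for the rate $n^{-4/(d+4)}$, as well as stable limit laws. The existing expansion of the mean integrated squared error is shown to need a stronger hypothesis than the one stated. The exact hypothesis is found, and a modified MIG estimator that does not need it is given. Finally, pointwise asymptotic normality is characterized up to the boundary.
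\end{abstract}

\section{Introduction}

\subsection{Overview of the literature}

The inverse Gaussian (IG) distribution is the law of the time at which a Brownian motion with positive drift first reaches a given positive level. Minami (2003) extended it to half-spaces of $\R^d$. The resulting multivariate inverse Gaussian (MIG) law is nearly Gaussian when its spread is small relative to the distance from its mean to the boundary.

In dimension one, Shuster (1968) and Chhikara and Folks (1974) linked the IG and normal laws by an exact transformation. Joe et al.\ (2012) and Jones (2016) used transformations of this kind to build multivariate models. For fixed $d$, the first-order behavior of the total variation distance to normality belongs to the theory of Edgeworth expansions (Sirazhdinov and Mamatov, 1962; Bally and Caramellino, 2016). In high dimension, Chernozhukov and Koike (2026) approximate sums of normal variance--mean mixtures over the class of rectangles.

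The closest earlier work is that of Belzile et al.\ (2022). Their Theorem~2.4 bounds the Hellinger distance between $\mathrm{MIG}(\beta,\mu\xi_0,\omega\Omega_0)$ and the Gaussian law with matching moments by $C(d,\beta,\xi_0,\Omega_0)\sqrt{\omega/\mu}$. The constant is not specified, and no lower bound is given.

\subsection{Density estimation and boundary effects on half-spaces}

Asymmetric kernels reduce boundary bias by sharing the support of the target. On the half-line, Chen (2000) used gamma kernels and Scaillet (2004) used IG kernels. Igarashi and Kakizawa (2014) identified a boundary problem with the latter and reformulated them. Product kernels were studied by Bouezmarni and Rombouts (2010) and, on the half-plane, by Bandyopadhyay and Modak (2018). It is known that large fluctuations near the boundary can prevent beta, Dirichlet and gamma kernel estimators from being minimax in $L^p$ for large $p$ (Bertin and Klutchnikoff, 2011; Bertin et al., 2023; Ouimet, 2026).

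Belzile et al.\ (2022) introduced the MIG kernel estimator. Their Corollary~3.4 expands its mean integrated squared error (MISE), and their Theorem~3.5 gives its asymptotic normality at a fixed interior point. For $d\ge2$, that corollary excludes every target that is positive on the boundary, including three of the four targets in their simulations.

\subsection{Contributions and motivations}

The first contribution, Theorem~\ref{thm:metric}, determines the accuracy of the normal approximation. The distances depend only on $d$ and $\e=\beta^\top\Omega\beta/\beta^\top\xi$. They are of exact order $\min(1,\sqrt{d\e})$, and they are computed as $\e\to0$ with a relative error that vanishes uniformly in $d$.

The second contribution, Theorem~\ref{thm:ISE}, gives the integrated squared error (ISE) of the estimator to first order, with no boundary integrability condition. For classical kernels, the ISE is equivalent to the MISE (Hall, 1984; Marron and H\"ardle, 1986). Here it can instead be governed by the few observations nearest to the boundary. If the target gives mass of order $t^\gamma$ to the boundary strip of width $t$, then for $d\ge2$ there are three distinct thresholds:
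\[
\begin{array}{ll}
\text{some bandwidths give }\ISE\to0\text{ in probability} &\iff\ \gamma>(d+1)/4,\\
\text{some bandwidths give }\ISE=O_P(n^{-4/(d+4)}) &\iff\ \gamma\ge d/2+4/(d+6),\\
\text{the MISE is finite} &\iff\ \gamma>d/2+1.
\end{array}
\]
The last line corrects Corollary~3.4 of Belzile et al.\ (2022), which only asks for $\gamma>d/2$.

Two further results complete the picture. Theorem~\ref{thm:CLT} gives a necessary and sufficient condition for asymptotic normality, with a rate, at points that may approach the boundary. Theorem~\ref{thm:modified} gives a modified MIG estimator whose MISE is of order $n^{-4/(d+4)}$ even for targets that are positive on the boundary.

\subsection{Outline}

The normal approximations are stated in Section~\ref{sec:normal} and proved in Appendix~\ref{app:A}. The results on density estimation are stated in Section~\ref{sec:kde} and proved in Appendix~\ref{app:B}. Section~\ref{sec:end} lists what remains open, and Appendix~\ref{app:C} contains the technical lemmas.

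\subsection{Notation and basic properties}

For $\beta\ne0$, let $\HH=\{x\in\R^d:\beta^\top x>0\}$. Throughout, $t=\beta^\top x$ and $s=\beta^\top\xi$. The symbol $\|\cdot\|_2$ denotes the Euclidean or spectral norm, $|\Omega|$ is a determinant, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\HH)$. The $\mathcal N_d(0,\Omega)$ density is $\phi_\Omega$. The variable $Z$ is standard normal, with distribution function $\Phi$, and $\rightsquigarrow$ denotes convergence in law. For positive, possibly random $r_n$, the notation $U_n=O_P(r_n)$ means that $U_n/r_n$ is tight, and $U_n=o_P(r_n)$ means that $U_n/r_n\to0$ in probability.

For $\xi\in\HH$ and $\Omega$ positive definite, the $\mathrm{MIG}(\beta,\xi,\Omega)$ density can be written as
\begin{equation}\label{eq:density}
k_{\beta,\xi,\Omega}(x)=\frac st\,\phi_{t\Omega}(\xi-x),\qquad x\in\HH.
\end{equation}
Its mean is $\xi$ and its covariance matrix is $s\Omega$ (Minami, 2003, Property~1). As a function of $\xi$, the expression \eqref{eq:density} is a Gaussian density times a linear factor. This is the basis of Section~\ref{sec:kde}.

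The next statement combines Minami's mixture representation with the classical univariate transformation cited above. It is derived in Appendix~\ref{app:C}.

\begin{proposition}[Standard form]\label{prop:standard}
Let $X\sim\mathrm{MIG}(\beta,\xi,\Omega)$, $\e=\beta^\top\Omega\beta/s$ and $a=\sqrt\e/2$. Take an orthogonal matrix $O$ whose first row is a positive multiple of $(\Omega^{1/2}\beta)^\top$, and set
\[
\delta=O(s\Omega)^{-1/2}(X-\xi),\quad R=\beta^\top X/s=1+\sqrt\e\,\delta_1,\quad U=\tfrac12\ln R,\quad W=\delta/\sqrt R.
\]
Then $R$ is IG with mean $1$ and variance $\e$, and given $R$, the variables $\delta_2,\dots,\delta_d$ are independent $\mathcal N(0,R)$. Moreover, $\sinh U=aW_1$, the density of $W$ is
\begin{equation}\label{eq:W}
\phi_{I}(w)\,[1-\tanh\{\operatorname{arsinh}(aw_1)\}],
\end{equation}
and the log-ratio of the density of $\delta$ to $\phi_I$, evaluated at $\delta$, is
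\begin{equation}\label{eq:LR}
\mathrm{LR}=-(d+2)U+\tfrac12(\|\delta\|_2^2-\|W\|_2^2)=-(d+2)U+\tfrac12\|W\|_2^2(e^{2U}-1).
\end{equation}
\end{proposition}

\section{Normal approximations}\label{sec:normal}

Let $\PP=\mathrm{MIG}(\beta,\xi,\Omega)$ and $\QQ=\mathcal N_d(\xi,s\Omega)$ have densities $p$ and $q$. Their total variation distance, Hellinger distance and Kullback--Leibler divergence are given by
\[
\TV=\tfrac12\int|p-q|,\qquad \Hel^2=\int(\sqrt p-\sqrt q)^2,\qquad \KL=\int p\ln(p/q).
\]
Recall that $\Hel^2/2\le\TV\le\Hel\le\sqrt{\KL}$. Define
\[
\kappa_d=\sqrt{\pi/32}\;\E|\chi^2_{d+1}-d-2|.
\]
The central limit theorem and uniform integrability give $\kappa_d\sim\sqrt{d/8}$ as $d\to\infty$.

\begin{theorem}[Sharp probability metric bounds]\label{thm:metric}
Let $\e=\beta^\top\Omega\beta/\beta^\top\xi$.
\begin{enumerate}
\item[(a)] There is a universal constant $c>0$ such that, for all $d$ and all parameters,
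\[
c\min(1,\sqrt{d\e})\le\TV\le\Hel\le\sqrt{\KL}\le\tfrac12\sqrt{(d+2)\e}.
\]
\item[(b)] For all $d$ and all $\e\le1$, one has, with a universal implied constant,
\[
\Hel^2=2\Big[1-\Big\{1+\frac{(d+2)\e}8\Big\}^{-1/2}\Big]\{1+O(\e)\}.
\]
\item[(c)] As $\e\to0$, one has, uniformly in $d\ge1$,
\[
\TV=\frac2\pi\arctan(\kappa_d\sqrt\e)\,\{1+o(1)\}.
\]
\end{enumerate}
\end{theorem}

Taking $\xi=\mu\xi_0$ and $\Omega=\omega\Omega_0$ in (a) gives the Hellinger bounds of Belzile et al.\ (2022), with the explicit constant $C^2=(d+2)\beta^\top\Omega_0\beta/(4\beta^\top\xi_0)$. The approximation holds if and only if $d\e\to0$. If $d\to\infty$ and $d\e\to\ell$, then $\TV\to(2/\pi)\arctan\sqrt{\ell/8}$. A different choice of Gaussian law cannot move this threshold.

\begin{proposition}[Arbitrary Gaussian laws]\label{prop:any}
There is a universal constant $c>0$ such that $\Hel(\PP,\mathsf G)\ge c\min(1,\sqrt{d\e})$ for all $d$, all $\e\le1$ and every Gaussian law $\mathsf G$ on $\R^d$.
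\end{proposition}

\section{MIG kernel density estimator on half-spaces}\label{sec:kde}

From now on $d$ is fixed. Because $k_{c\beta,\xi,H}=k_{\beta,\xi,cH}$ for $c>0$, one may assume that $\|\beta\|_2=1$. Let $X,X_1,\dots,X_n$ be independent with density $f$ on $\HH$. Let $T=\beta^\top X$ and $T_i=\beta^\top X_i$ be their distances to the boundary, and put $F(t)=\Pr(T\le t)$. The estimator of Belzile et al.\ (2022) and its errors are
\[
\hat f_{n,H}(\xi)=\frac1n\sum_{i=1}^nk_{\beta,\xi,H}(X_i),\qquad \ISE=\|\hat f_{n,H}-f\|^2,\qquad \MISE=\E(\ISE).
\]
Write $h=\|H\|_2$ and $b=\beta^\top H\beta\le h$. A \emph{bandwidth sequence} is a deterministic sequence of positive definite matrices $H=H(n)$ with $h\to0$. All limits are taken along such a sequence, whose eigenvalues may vanish at different rates. The smoothness assumption is
\begin{equation}\label{eq:S}
f\text{ is bounded},\qquad f\in C^2(\HH),\qquad \int_\HH t^2\|D^2f(x)\|_2^2\rd x<\infty.\tag{S}
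\end{equation}
Define
\[
B(H)=\frac14\int_\HH s^2\tr^2\{HD^2f(\xi)\}\rd\xi,\qquad
\AMISE=\frac{\E(T^{-d/2})}{(4\pi)^{d/2}n|H|^{1/2}}+B(H).
\]
The AMISE is the asymptotic expression in Corollary~3.4 of Belzile et al.\ (2022). The integral condition in \eqref{eq:S} says only that $B(H)$ is finite for every $H$. Unlike in that corollary, the Hessian $D^2f$ need not be bounded or uniformly continuous.

\subsection{Asymptotic results}

Let $\psi(y)=\E\{(1+Z\sqrt{y/2})_+^2\}$, which lies between $1+y/4$ and $1+y/2$ by Lemma~\ref{lem:kernel}. Set
\[
V(t)=\frac{\psi(b/t)}{(4\pi t)^{d/2}|H|^{1/2}},\qquad D_n=\frac1{n^2}\sum_{i=1}^nV(T_i).
\]

\begin{theorem}[Integrated squared error]\label{thm:ISE}
Let $d\ge2$ and assume \eqref{eq:S}. For every bandwidth sequence,
\[
\ISE=\{D_n+B(H)\}\{1+o_P(1)\}.
\]
\end{theorem}

No negative moment of $T$ is assumed. For the mean of the ISE, one particular moment is decisive.

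\begin{theorem}[Mean integrated squared error]\label{thm:MISE}
Let $d\ge1$ and assume \eqref{eq:S}. If $\E(T^{-d/2-1})<\infty$, then $\MISE/\AMISE\to1$ for every bandwidth sequence. Otherwise, $\MISE=\infty$ for every $n$ and every $H$.
\end{theorem}

\begin{remark}
Corollary~3.4 of Belzile et al.\ (2022) assumes only $\E(T^{-d/2})<\infty$. This is insufficient in every dimension. Take $\beta=(1,0,\dots,0)^\top$ and
\[
f(x)\propto x_1^{\lfloor d/2\rfloor}\exp\{-x_1-(x_2^2+\dots+x_d^2)/2\}.
\]
This density meets all the hypotheses of that corollary, yet $\E(T^{-d/2-1})=\infty$. The pointwise variance formula is correct at each fixed $\xi$, but its remainder is not integrable near the boundary.
\end{remark}

Theorem~\ref{thm:ISE} reduces the study of the ISE to sums of independent positive variables. Put
\[
\gamma_d=\frac{(d+2)(d+4)}{2(d+6)}=\frac d2+\frac4{d+6}.
\]
All conditions on $F$ below refer to $t\downarrow0$.

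\begin{corollary}[Exact boundary conditions]\label{cor:thresholds}
Let $d\ge2$ and assume \eqref{eq:S}.
\begin{enumerate}
\item[(a)] Some bandwidth sequence gives $\ISE=o_P(1)$ if and only if $F(t)=o(t^{(d+1)/4})$.
\item[(b)] Let $(d+1)/4<\gamma\le\gamma_d$ with $\gamma\ne d/2$, and let
\[
\rho=\frac1{d+3}\min\Big(6-\frac{d+2}\gamma,\ 8-\frac{2d+2}\gamma\Big).
\]
Some bandwidth sequence gives $\ISE=O_P(n^{-\rho})$ if and only if $F(t)=O(t^\gamma)$. In particular, the rate $n^{-4/(d+4)}$ is attainable if and only if $F(t)=O(t^{\gamma_d})$.
\item[(c)] Suppose that $n^{2/(d+4)}H\to H_0$, with $H_0$ positive definite. Then $\ISE/\AMISE\to1$ in probability if and only if $F(t)=o(t^{\gamma_d})$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Stable limit law]\label{cor:stable}
Let $d\ge2$, assume \eqref{eq:S}, and let $H$ be as in Corollary~\ref{cor:thresholds}(c). Suppose that $F(t)\sim ct^\gamma$ with $c>0$ and $0<\gamma<\gamma_d$, and put $\alpha=2\gamma/(d+2)$. Then
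\[
n^{(d+10)/(d+4)-1/\alpha}\,\ISE\rightsquigarrow\frac{c^{1/\alpha}\beta^\top H_0\beta}{4(4\pi)^{d/2}|H_0|^{1/2}}\,S_\alpha,
\qquad\text{where }\ \E(e^{-uS_\alpha})=e^{-\Gamma(1-\alpha)u^\alpha}.
\]
\end{corollary}

\begin{remark}
If $f$ has a positive limit at a boundary point, then $\liminf F(t)/t>0$. For $d\ge3$, no bandwidth sequence then makes the estimator consistent in $L^2$. For $d=2$ and $F(t)\sim ct$, suitable anisotropic bandwidths are consistent, but those of Corollary~\ref{cor:stable} are not. Since $S_{1/2}$ has the law of $\pi/(2Z^2)$, they give
\[
\ISE\rightsquigarrow\frac{c^2\,\beta^\top H_0\beta}{32\,|H_0|^{1/2}Z^2}.
\]
\end{remark}

The next result concerns a single point, which is allowed to move toward the boundary.

\begin{theorem}[Asymptotic normality]\label{thm:CLT}
Let $d\ge1$ and let $f$ be bounded. Let $\xi=\xi(n)\in\HH$ converge to a point of the closure of $\HH$ at which $f$ has a limit $f_0>0$. Put
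\[
N_n=n|H|^{1/2}s^{d/2}(1+b/s)^{-(d+2)/2},\qquad \sigma_n^2=\mathsf{Var}\{\hat f_{n,H}(\xi)\}.
\]
Then $\sigma_n^2\asymp1/N_n$. The variable $\{\hat f_{n,H}(\xi)-\E\hat f_{n,H}(\xi)\}/\sigma_n$ is within Kolmogorov distance $O(N_n^{-1/2})$ of $\mathcal N(0,1)$, and it converges to this law if and only if $N_n\to\infty$. If $b/s\to0$, then $\sigma_n^2\sim f_0/\{n|H|^{1/2}(4\pi s)^{d/2}\}$.
\end{theorem}

\subsection{A modified estimator}

The function $V$ is singular at $0$ for two reasons. The factor $\psi(b/t)$ comes from evaluation points with $s<b$. In addition, the kernel shrinks in all $d$ directions near the boundary, although only one direction is constrained. Both effects can be removed within the MIG family. Fix $\nu\ge0$, let
\[
\xi^+=\xi+2(b-s)_+\beta,\qquad H_\perp=H-H\beta\beta^\top H/b,
\]
and define the continuous, nonnegative estimator
\[
\tilde f_{n,H}(\xi)=\frac1n\sum_{i=1}^nk_{\beta,\,\xi^+,\,H+\nu H_\perp/T_i}(X_i).
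\]

\begin{theorem}[MISE of the modified estimator]\label{thm:modified}
Let $d\ge1$ and assume \eqref{eq:S}. If $\nu>0$, assume also that $D^2f$ is square integrable. If $I_\nu=\E\{T^{-1/2}(T+\nu)^{-(d-1)/2}\}$ is finite, then
\[
\E\|\tilde f_{n,H}-f\|^2=\frac{I_\nu+o(1)}{(4\pi)^{d/2}n|H|^{1/2}}+\frac14\int_\HH\tr^2\{(sH+\nu H_\perp)D^2f(\xi)\}\rd\xi+o(h^2).
\]
\end{theorem}

For $\nu=0$, this is the expansion of Belzile et al.\ (2022) under their own condition $\E(T^{-d/2})<\infty$. For $\nu>0$, the choice $H=n^{-2/(d+4)}H_0$ gives the rate $n^{-4/(d+4)}$ as soon as $\E(T^{-1/2})<\infty$. This holds, for instance, whenever $T$ has a bounded density.

\begin{remark}
The idea of changing the kernel parameter in a boundary layer is due to Chen (2000); see also Igarashi and Kakizawa (2014). Smoothing along the boundary at a fixed scale is what normal--gamma product kernels do. Bandyopadhyay and Modak (2018) obtain the same rate with such kernels when $d=2$.
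\end{remark}

\section{Conclusion and outlook}\label{sec:end}

The accuracy of the normal approximation to the MIG law is governed by $d\e$. The integrated error of the MIG estimator is governed by the mass of the target near the boundary.

Some questions are not settled here. First, Theorem~\ref{thm:metric}(c) comes without a rate. Second, Theorem~\ref{thm:ISE} does not cover $d=1$, where the kernels of the smallest observations overlap. Third, Corollary~\ref{cor:thresholds}(b) omits $\gamma=d/2$, where logarithmic factors can enter. Finally, data-driven bandwidths and $L^p$ losses with $p\ne2$ are not treated.

\appendix

\section{Proofs of the normal approximations}\label{app:A}

The distances are invariant under invertible affine maps, so one compares the law of $\delta$ in Proposition~\ref{prop:standard} with $\mathcal N_d(0,I)$. Write $U_0=\operatorname{arsinh}(aZ)$. All constants in this appendix are universal.

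\subsection{Proof of Theorem~\ref{thm:metric}}

\emph{Upper bound in (a).} The function $\tanh$ is odd, so \eqref{eq:W} gives $\E\|W\|_2^2=d=\E\|\delta\|_2^2$ and $\E(U)=-\E(U_0\tanh U_0)$. By \eqref{eq:LR},
\[
\KL=(d+2)\,\E(U_0\tanh U_0)\le(d+2)\,\E(\sinh^2U_0)=(d+2)\e/4.
\]

\emph{Part (b).} Let $A=\int\sqrt{pq}=1-\Hel^2/2$. The corresponding integral for $\mathcal N(0,e^{2u})$ and $\mathcal N(0,1)$ equals $(\cosh u)^{-1/2}$. Integrate out $\delta_2,\dots,\delta_d$, and then use \eqref{eq:W} and \eqref{eq:LR} in dimension one. With $m=(d+1)/4$, this gives
\[
A=\E\{J\,G(a,Z)\},\qquad J=(1+a^2Z^2)^{-m},\qquad G(a,z)=\exp\Big\{\frac u2-\frac{z^2}4(e^{2u}-1)\Big\},
\]
where $u=\operatorname{arsinh}(az)$.

For $|a|\le1$, the first four derivatives of $G$ in $a$ are bounded by a polynomial in $|z|$ times $e^{z^2/4}$. This bound is integrable against the normal law. The coefficient of $a^2$ in the Taylor expansion of $G$ is
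\[
g(z)=z^2(1-z^2)^2/8-z^4/2,\qquad\text{and}\quad \E\{g(Z)\}=-1/4.
\]
The odd terms have zero expectation against $J$, because $G(a,-z)=G(-a,z)$. Since $0\le J\le1$, it follows that
\[
A=\E(J)+a^2\E\{Jg(Z)\}+O(a^4).
\]

Put $\zeta=\min(1,ma^2)$ and $y=a^2Z^2$, so that $a^2\le2\zeta$. One has
\[
0\le1-J\le\zeta(1+Z^2),\qquad 0\le J-e^{-my}\le Jmy^2/2\le a^2\zeta(Z^2+Z^4).
\]
The last inequality is immediate if $ma^2\le1$. Otherwise $m>1$, and Bernoulli's inequality gives $Jmy\le1$. Therefore,
\[
A=(1+2ma^2)^{-1/2}-a^2/4+O(a^2\zeta)=(1+2ma^2+a^2/2)^{-1/2}+O(a^2\zeta),
\]
where the second equality follows from the mean value theorem. Now $2ma^2+a^2/2=(d+2)\e/8$ and $1-\{1+(d+2)\e/8\}^{-1/2}\asymp\zeta$. This proves (b).

\emph{Part (c).} Let $\Lambda(l)=(1-e^{-l})_+$, which is bounded, $1$-Lipschitz and zero at $0$. Let $S$ be the squared norm of a standard normal $d$-vector whose first coordinate is $Z$. By Proposition~\ref{prop:standard},
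\[
\TV=\E\{\Lambda(L)(1-\tanh U_0)\},\qquad L=-(d+2)U_0+S(e^{2U_0}-1)/2.
\]
Uniformly in $x\in\R$, the quantity $u=\operatorname{arsinh}x$ satisfies $u=x+O(|x|^3)$ and $(e^{2u}-1)/2=x+x^2+O(|x|^3)$. Put $\theta=da^2$ and
\[
L_0=aZ(S-d-2)+\theta Z^2.
\]
Then $L-L_0=(S-d)a^2Z^2+O\{(d+S)a^3|Z|^3\}$. The root mean squares of $L_0$ and $L-L_0$ are therefore $O(\sqrt\theta+\theta)$ and $O\{a(\sqrt\theta+\theta)\}$, respectively. As $|\tanh U_0|\le a|Z|$, one obtains
\[
\TV=\E\{\Lambda(L_0)\}+O\{a(\sqrt\theta+\theta)\}.
\]
To prove uniformity in $d$, it suffices to treat sequences along which $\e\to0$ and $\theta\to\theta_0\in[0,\infty]$.

If $\theta_0=0$, use $\Lambda(l)=l_++O(l^2)$ and the symmetry of $Z$ to get
\[
\TV=\frac a2\,\E|Z(S-d-2)|+o(\sqrt\theta).
\]
Weighting the law of $Z$ by $|Z|/\E|Z|$ turns $Z^2$ into a $\chi^2_2$ variable, and hence $S$ into a $\chi^2_{d+1}$ variable. The main term is thus $(2/\pi)\kappa_d\sqrt\e\asymp\sqrt\theta$, as required.

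If $0<\theta_0<\infty$, then $d\to\infty$ and $L_0\rightsquigarrow\sqrt{2\theta_0}\,ZZ'+\theta_0Z^2$, where $Z'$ is an independent copy of $Z$. For $\sigma\ge0$, one has $\E\{\Lambda(\sigma Z'+\sigma^2/2)\}=\Pr(|Z'|\le\sigma/2)$. Hence
\[
\TV\to\Pr\big(|Z'|\le\sqrt{\theta_0/2}\,|Z|\big)=\frac2\pi\arctan\sqrt{\theta_0/2},
\]
while $\kappa_d\sqrt\e\to\sqrt{\theta_0/2}$.

If $\theta_0=\infty$, then $\TV\ge\Hel^2/2\to1$ by (b), and $\kappa_d\sqrt\e\to\infty$. This proves (c).

\emph{Lower bound in (a).} By (c), the bound holds for $\e\le\e_0$, where $\e_0>0$ is universal. For $\e>\e_0$, one has $\TV\ge\QQ(\R^d\setminus\HH)=\Phi(-\e^{-1/2})\ge\Phi(-\e_0^{-1/2})$. \qed

\subsection{Proof of Proposition~\ref{prop:any}}

After projecting on the first $\min(d,\lfloor1/\e\rfloor)$ coordinates of $\delta$, one may assume that $d\e\le1$. Take independent copies $\delta,\delta',\delta''$, and set $Y=(\delta+\delta'-2\delta'')/\sqrt6$. The same combination of independent vectors with law $\mathsf G$ is symmetric about $0$. The squared Hellinger distance is subadditive over products, so the laws of $Y$ and $-Y$ are within Hellinger distance $2\sqrt3\,\Hel(\PP,\mathsf G)$. For the odd function $g(y)=y_1(\|y\|_2^2-d)$, the Cauchy--Schwarz inequality then gives
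\[
|\E\{g(Y)\}|\le2\sqrt3\,\Hel(\PP,\mathsf G)\,[\E\{g(Y)^2\}]^{1/2}.
\]

The IG skewness and kurtosis are $\E(\delta_1^3)=3\sqrt\e$ and $\E(\delta_1^4)=3+15\e$. Also, $\E(\delta_1\delta_j^2)=\E(\delta_1R)=\sqrt\e$ for $j\ge2$. Hence $\E\{g(Y)\}=-(d+2)\sqrt{\e/6}$.

Next, $\|Y\|_2^2=Y_1^2+\bar R\,\chi^2_{d-1}$, where $\bar R=(R+R'+4R'')/6$ is independent of the chi-square variable. The $L^4$ norms of $Y_1$ and $\bar R-1$ are $O(1)$ and $O(\sqrt\e)$. That of $\|Y\|_2^2-d$ is therefore $O(\sqrt d+d\sqrt\e)=O(\sqrt d)$. Thus $\E\{g(Y)^2\}=O(d)$, and the claim follows. \qed

\section{Proofs of the asymptotics for the MIG kernel density estimator}\label{app:B}

Write $k_x$ for the function $\xi\mapsto k_{\beta,\xi,H}(x)$ on $\HH$, and let $Kg=\int_\HH k_x\,g(x)\rd x$. Thus $\E(\hat f_{n,H})=Kf$ and $K1=1$. Constants may now depend on $d$ and $f$.

\subsection{Proof of Theorem~\ref{thm:ISE}}

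The ISE is split into diagonal and off-diagonal terms, as in Hall (1984). These terms need not have moments, so the split is made conditionally on the observation nearest to the boundary.

Call this observation $X_*$, and put $\tau=\min_iT_i$ and $m=n-1$. Let $\E'$ denote expectation given $X_*$ and its index. Conditionally, the other $m$ observations are independent with density $f\ind_{\{t>\tau\}}/\{1-F(\tau)\}$. Denote their kernels $k_{X_i}$ by $g_1,\dots,g_m$. The variable $F(\tau)$ is a minimum of $n$ independent uniforms. Hence $F(\tau)=O_P(1/n)$, and one may work on the event $F(\tau)\le1/2$. Set
\[
\mu=\E'(g_1),\qquad v=\E'\|g_1\|^2,\qquad \lambda=2\|f\|_\infty(1+\sqrt{b/\tau}),\qquad r_n=D_n+h^2.
\]
One has $0\le\mu\le2\|f\|_\infty$, and $\|g_i\|^2\le V(\tau)$ by Lemma~\ref{lem:kernel}. That lemma and the Cauchy--Schwarz inequality also give, for every $\varphi\in L^2(\HH)$,
\begin{equation}\label{eq:operator}
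\E'\langle g_1,\varphi\rangle^2\le(1+\sqrt{b/\tau})\int_\HH\mu\varphi^2\le\lambda\|\varphi\|^2.
\end{equation}
Taking $\varphi=\mu$ shows that $\|\mu\|^2\le\lambda$. Since $B(H)\asymp h^2$ by Lemma~\ref{lem:bias}, it is enough to prove that $\ISE=D_n+B(H)+o_P(r_n)$.

\emph{Step 1: $\lambda/n=o_P(r_n)$.} Because $\psi\ge1$ and $|H|\to0$, the law of large numbers gives $nD_n\to\infty$. Thus $1/n=o_P(r_n)$. Next, for $d\ge2$ and $b\le h\le1$,
\[
r_n^2\ge h^2n^{-2}V(\tau)\ge c\,n^{-2}h^{2-d/2}\,b\,\tau^{-d/2-1}\ge c\,T_1^{1-d/2}\Big(\frac b{n\tau}\Big)^2.
\]
Hence $b/(n\tau)=O_P(r_n)$. The geometric mean of $1/n$ and $b/(n\tau)$ is $n^{-1}\sqrt{b/\tau}$, which is therefore $o_P(r_n)$.

\emph{Step 2: $v/n=O_P(D_n)$.} Recall that $n^2D_n=V(\tau)+\sum_i\|g_i\|^2$. Fix $M\ge2$ and consider the event $mv>Mn^2D_n$. It is impossible if $mv\le MV(\tau)$. Otherwise it forces $\sum_i\|g_i\|^2<mv/2$. This sum has conditional mean $mv$ and conditional variance at most $mvV(\tau)$. By Chebyshev's inequality, the event has conditional probability at most $4V(\tau)/(mv)\le4/M$.

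\emph{Step 3: the conditional bias.} Let $e=(m/n)\mu-f$ and $c_n=m/[n\{1-F(\tau)\}]=1+O_P(1/n)$. Then
\[
e-(Kf-f)=(c_n-1)Kf-c_nK(f\ind_{\{t\le\tau\}}).
\]
By Lemmas~\ref{lem:bias} and~\ref{lem:strip}, the squared norm of the right-hand side is $O_P(\lambda/n)+o_P(h^2)=o_P(r_n)$. Lemma~\ref{lem:bias} then gives $\|e\|^2=B(H)+o_P(r_n)$. Also, $|e|\le2\|f\|_\infty$, so $|\langle k_{X_*},e\rangle|\le\lambda$. The function $e_*=e+k_{X_*}/n$ thus satisfies
\begin{equation}\label{eq:estar}
\|e_*\|^2=n^{-2}V(\tau)+B(H)+o_P(r_n)=O_P(r_n).
\end{equation}

\emph{Step 4: conclusion.} Since $\hat f_{n,H}-f=e_*+n^{-1}\sum_i(g_i-\mu)$, one has
\[
\ISE=\|e_*\|^2+n^{-2}\sum_i\|g_i\|^2+\Delta_1+\Delta_2+\Delta_3,
\]
where
\[
\Delta_1=\frac1{n^2}\sum_i\big(\|\mu\|^2-2\langle g_i,\mu\rangle\big),\quad
\Delta_2=\frac1{n^2}\sum_{i\ne j}\langle g_i-\mu,g_j-\mu\rangle,\quad
\Delta_3=\frac2n\sum_i\langle g_i-\mu,e_*\rangle.
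\]
The terms of $\Delta_2$ belonging to distinct unordered pairs are conditionally uncorrelated. Therefore \eqref{eq:operator} yields
\[
\E'|\Delta_1|\le3\lambda/n,\qquad \E'(\Delta_2^2)\le2(\lambda/n)(v/n),\qquad \E'(\Delta_3^2)\le4(\lambda/n)\|e_*\|^2.
\]
By Steps 1--3 and the conditional Markov inequality, all three terms are $o_P(r_n)$. Together with \eqref{eq:estar}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:MISE}}

By Lemma~\ref{lem:bias}, $\|Kf\|$ is finite for every $H$ and stays bounded as $h\to0$. Tonelli's theorem and Lemma~\ref{lem:kernel} give
\[
\MISE=n^{-1}\E\{V(T)\}-n^{-1}\|Kf\|^2+\|Kf-f\|^2.
\]
Moreover, for some $\vartheta\in[1/4,1/2]$,
\[
(4\pi)^{d/2}|H|^{1/2}\,\E\{V(T)\}=\E(T^{-d/2})+\vartheta b\,\E(T^{-d/2-1}).
\]
Both assertions follow, since $\|Kf-f\|^2\sim B(H)$ by Lemma~\ref{lem:bias}. \qed

\subsection{Proofs of Corollaries~\ref{cor:thresholds} and~\ref{cor:stable}}

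Put $\Sigma=\sum_iT_i^{-d/2-1}$ and $\Sigma'=\sum_iT_i^{-d/2}$. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:Dn}
D_n=\frac{\Sigma'+\vartheta_nb\Sigma}{(4\pi)^{d/2}n^2|H|^{1/2}},\qquad \frac14\le\vartheta_n\le\frac12.
\end{equation}
Hadamard's inequality gives $|H|\le bh^{d-1}$. With $\Xi=n^{-2}\sqrt{\Sigma\Sigma'}$, it follows that
\begin{equation}\label{eq:lower}
D_n+B(H)\ge c\,\{h^{-(d-1)/2}\Xi+h^2\}\ge c\,\Xi^{4/(d+3)}.
\end{equation}
The last step holds whether or not $h^{(d+3)/2}\ge\Xi$.

For $0<\gamma\le\gamma_d$, let $A=(d+2)/(2\gamma)$ and $A'=\max\{1,d/(2\gamma)\}$. Then
\begin{equation}\label{eq:gap}
A-A'=\min(A-1,1/\gamma)\ge2/(d+4),
\end{equation}
with equality only if $\gamma=\gamma_d$.

\emph{Part (b).} Here $\rho=2(4-A-A')/(d+3)$ lies in $(0,4/(d+4)]$. Suppose that $\ISE=O_P(n^{-\rho})$. Theorem~\ref{thm:ISE} and \eqref{eq:lower} give $\Sigma\Sigma'=O_P(n^{A+A'})$. If $\gamma>d/2$, then $\Sigma=O_P(n^A)$, because $\Sigma'/n$ has an almost sure limit in $(0,\infty]$. If $\gamma<d/2$, then $\tau^{-(d+1)}\le\Sigma\Sigma'=O_P(n^{(d+1)/\gamma})$. In both cases, Lemma~\ref{lem:sums} yields $F(t)=O(t^\gamma)$.

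Conversely, suppose that $F(t)=O(t^\gamma)$. Then $\Sigma=O_P(n^A)$ and $\Sigma'=O_P(n^{A'})$, by Lemma~\ref{lem:sums} and, when $\gamma>d/2$, the law of large numbers. Choose
\[
H=b\,\beta\beta^\top+h(I-\beta\beta^\top),\qquad b=n^{A'-A},\qquad h=n^{-\rho/2}.
\]
One has $b\le h$ by \eqref{eq:gap}. By \eqref{eq:Dn},
\[
D_n=O_P\big(n^{-2+(A+A')/2}h^{-(d-1)/2}\big)=O_P(n^{-\rho}).
\]
Since $B(H)=O(n^{-\rho})$, Theorem~\ref{thm:ISE} gives the stated rate.

\emph{Part (a).} Take $\gamma=(d+1)/4<d/2$, so that $A+A'=4$. If $\ISE=o_P(1)$, then \eqref{eq:lower} gives $\tau^{-(d+1)}=o_P(n^4)$. Hence $F(t)=o(t^\gamma)$ by Lemma~\ref{lem:sums}. Conversely, this condition gives $\Sigma=o_P(n^A)$ and $\Sigma'=o_P(n^{A'})$. For $H$ of the above form with $b=n^{A'-A}$, the variable $h^{(d-1)/2}D_n$ does not depend on $h$ and is $o_P(1)$. It suffices to let $h\ge b$ tend to $0$ slowly enough.

\emph{Part (c).} If $\E(T^{-d/2})=\infty$, both properties fail, since $\AMISE=\infty$ and $\gamma_d>d/2$. Otherwise $\Sigma'/n\to\E(T^{-d/2})$, and the two terms of the AMISE have the same order. By Theorem~\ref{thm:ISE} and \eqref{eq:Dn}, the ratio tends to $1$ if and only if $b\Sigma/n=o_P(1)$. This reads $\Sigma=o_P(n^{(d+6)/(d+4)})$. As $(d+6)/(d+4)=(d+2)/(2\gamma_d)$, Lemma~\ref{lem:sums} concludes the argument.

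\emph{Corollary~\ref{cor:stable}.} One has $\Pr(T^{-d/2-1}>x)\sim cx^{-\alpha}$ as $x\to\infty$, with $\alpha=1/A<1$. For sums of independent positive variables with this tail, the stable limit theorem states that $(cn)^{-1/\alpha}\Sigma\rightsquigarrow S_\alpha$ (Feller, 1971, Section~XIII.6).

Moreover, $\Sigma'=O_P(n^{A'+\eta})$ for every $\eta>0$. When $\gamma=d/2$, this follows from Lemma~\ref{lem:sums} with a slightly smaller $\gamma$. The inequality in \eqref{eq:gap} is strict, so $n+\Sigma'=o_P(b\Sigma)$. By Lemma~\ref{lem:kernel}, for every $\eta>0$ there is $C_\eta$ such that $|\psi(y)-y/4|\le\eta y+C_\eta$ for all $y>0$. Since $B(H)\asymp n^{-1}|H|^{-1/2}$, Theorem~\ref{thm:ISE} gives
\[
\ISE=\frac{b\,\Sigma}{4(4\pi)^{d/2}n^2|H|^{1/2}}\{1+o_P(1)\}.
\]
It remains to insert $b|H|^{-1/2}\sim n^{(d-2)/(d+4)}\beta^\top H_0\beta\,|H_0|^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:CLT}}

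Write $k=k_{\beta,\xi,H}$ and $L=n/N_n$, so that $L\to\infty$. Apply Proposition~\ref{prop:standard} to $Y\sim\mathrm{MIG}(\beta,\xi,H)$, for which $\e=b/s$. One has
\begin{equation}\label{eq:kY}
k(Y)=(2\pi s)^{-d/2}|H|^{-1/2}R^{-(d+2)/2}e^{-\|W\|_2^2/2},\qquad R+1/R=2+\e W_1^2.
\end{equation}
Thus $1/R\le(1+\e)(2+W_1^2)$, which gives $\sup k\le CL$. On the event $\{W_1\le-1,\ \|W\|_2\le2\}$, one has $R<1$, hence $1/R\ge1+\e$ and $k(Y)\ge cL$. By \eqref{eq:W}, the probability of this event is bounded away from zero.

Since $\E\|Y-\xi\|_2^2=s\tr H\to0$, one has $f(Y)\to f_0$ in probability. Therefore,
\[
\E\{k(X)\}=\E\{f(Y)\}\to f_0,\qquad \E\{k(X)^2\}=\E\{k(Y)f(Y)\}\asymp L.
\]
It follows that $\sigma_n^2\asymp L/n=1/N_n$. The Berry--Esseen theorem bounds the Kolmogorov distance by $C\sup k/[n\,\mathsf{Var}\{k(X)\}]^{1/2}=O(N_n^{-1/2})$. Conversely, $\hat f_{n,H}\ge0$, so the standardized variable is at least $-C\sqrt{N_n}$. A normal limit therefore forces $N_n\to\infty$.

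If $\e\to0$, then $W\rightsquigarrow\mathcal N_d(0,I)$ and $R\to1$ in probability. Bounded convergence in \eqref{eq:kY} gives $\E\{k(X)^2\}\sim f_0(4\pi s)^{-d/2}|H|^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:modified}}

Let $Y\sim\mathcal N_d(0,\nu H_\perp)$ and $Sg=\E\{g(\cdot+Y)\}$. Since $\beta^\top Y=0$, the operator $S$ is a contraction of $L^2(\HH)$. Since $\|H_\perp\|_2\le h$, one has $Sg\to g$ for each $g\in L^2(\HH)$. By \eqref{eq:density},
\[
Sk_x(\xi)=\frac st\,\phi_{tH+\nu H_\perp}(\xi-x),\qquad\text{so}\qquad \tilde f_{n,H}(\xi)=(S\hat f_{n,H})(\xi^+).
\]
Also, $\int_\HH g(\xi^+)\rd\xi=\int_\HH wg$, where $w=\ind_{\{s\ge b\}}+\ind_{\{b\le s<2b\}}$.

\emph{Variance.} The matrix $H^{-1/2}H_\perp H^{-1/2}$ is a projection of rank $d-1$. Hence $|tH+\nu H_\perp|=|H|\,t(t+\nu)^{d-1}$. The computation in Lemma~\ref{lem:kernel} then gives
\[
\int_\HH w\,(Sk_x)^2=\frac{\tilde\psi(b/t)}{(4\pi)^{d/2}|H|^{1/2}t^{1/2}(t+\nu)^{(d-1)/2}},\qquad
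\tilde\psi(y)=\E\big[M^2\big(\ind_{\{M\ge y\}}+\ind_{\{y\le M<2y\}}\big)\big],
\]
where $M=1+Z\sqrt{y/2}$. One has $\tilde\psi(0+)=1$, and $\tilde\psi(y)\le4$ for $y\le2$. For $y>2$, the inequality $M\ge y$ forces $Z\ge\sqrt{y/2}$, hence $M\le1+Z^2$ and $\tilde\psi(y)\le12$. Since $I_\nu<\infty$, dominated convergence yields the first term in the theorem. The centering term $n^{-1}\int w(SKf)^2=O(1/n)$ is negligible.

\emph{Bias.} Let $e=SKf-f=S(Kf-f)+(Sf-f)$. By Lemma~\ref{lem:bias} and the convergence $Sg\to g$, the first summand is $\tfrac12s\tr(HD^2f)+o(h)$ in $L^2(\HH)$. The second vanishes if $\nu=0$. If $\nu>0$, Taylor's formula gives
\[
Sf-f-\frac\nu2\tr(H_\perp D^2f)=\E\int_0^1(1-\theta)\,Y^\top\{D^2f(\cdot+\theta Y)-D^2f\}Y\rd\theta.
\]
The norm of the right-hand side is $o(h)$, by Minkowski's inequality and the continuity of translations in $L^2$. Thus
\[
e=\tfrac12\tr\{(sH+\nu H_\perp)D^2f\}+o(h)\quad\text{in }L^2(\HH).
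\]
The main term is bounded by $Ch(s+\nu)\|D^2f\|_2$, so $\int_{\{s<2b\}}e^2=o(h^2)$.

The bias of $\tilde f_{n,H}$ at $\xi$ is $e(\xi^+)+f(\xi^+)-f(\xi)$, which equals $e(\xi)$ if $s\ge b$. With $\mathcal E$ as in Lemma~\ref{lem:strip}, the Cauchy--Schwarz inequality gives
\[
\int_{\{s<b\}}\{f(\xi^+)-f(\xi)\}^2\rd\xi\le2b^2\mathcal E(2b)=o(h^2).
\]
The integrated squared bias is therefore $\|e\|^2+o(h^2)$. \qed

\section{Technical lemmas and derivations}\label{app:C}

\subsection{Derivation of the standard form}

\begin{proof}[Proof of Proposition~\ref{prop:standard}]
By \eqref{eq:density}, the density of $\delta$ is
\[
(2\pi)^{-d/2}r^{-(d+2)/2}\exp\{-\|\delta\|_2^2/(2r)\},\qquad r=1+\sqrt\e\,\delta_1>0.
\]
This gives the mixture representation and \eqref{eq:LR}. With $r=e^{2u}$, one has $aw_1=(r-1)/(2\sqrt r)=\sinh u$ and $\mathrm d\delta_1/\mathrm dw_1=r/\cosh u$. The map $w\mapsto\delta$ is triangular, with Jacobian $r^{(d+1)/2}/\cosh u$. The density of $W$ is thus $\phi_I(w)e^{-u}/\cosh u=\phi_I(w)(1-\tanh u)$.
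\end{proof}

\subsection{Integrals of the kernel}

\begin{lemma}\label{lem:kernel}
For every $x\in\HH$, one has $\int_\HH k_x\le1+\sqrt{b/t}$ and $\|k_x\|^2=V(t)$. The function $V$ is decreasing. Moreover, $1+y/4\le\psi(y)\le1+y/2$, and $\psi(y)/y\to1/4$ as $y\to\infty$.
\end{lemma}

\begin{proof}
If $\xi\sim\mathcal N_d(x,tH)$, then $s/t$ has the law of $1+Z\sqrt{b/t}$. By \eqref{eq:density}, $\int_\HH k_x=\E(1+Z\sqrt{b/t})_+$, which gives the first bound. The formula for $\|k_x\|^2$ follows in the same way from $\phi_\Omega^2=(4\pi)^{-d/2}|\Omega|^{-1/2}\phi_{\Omega/2}$. Finally, $\psi(0)=1$, and Gaussian integration by parts gives $\psi'(y)=\Phi(\sqrt{2/y})/2$. This derivative decreases from $1/2$ to $1/4$.
\end{proof}

\subsection{The integrated bias}

\begin{lemma}\label{lem:bias}
Under \eqref{eq:S}, the function $\varrho=Kf-f-\tfrac12s\tr(HD^2f)$ satisfies $\|\varrho\|\le Ch$ for every $H$, and $\|\varrho\|=o(h)$ as $h\to0$. Moreover, $B(H)\asymp h^2$. Consequently, $\|Kf-f\|^2\sim B(H)$.
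\end{lemma}

\begin{proof}
Let $N=D^2f$, $Y\sim\mathrm{MIG}(\beta,\xi,H)$ and $\Delta=Y-\xi$. Since $\E(\Delta)=0$ and $\E(\Delta\Delta^\top)=sH$, Taylor's formula gives
\[
\varrho(\xi)=\E\int_0^1\theta\,\Delta^\top\{N(Y-\theta\Delta)-N(\xi)\}\Delta\rd\theta.
\]
By the Cauchy--Schwarz inequality,
\[
\varrho(\xi)^2\le s\tr(H)\;\E\int_0^1\theta^2\|N(Y-\theta\Delta)-N(\xi)\|_2^2\,\|\Delta\|_2^2\rd\theta.
\]
Integrate in $\xi$ and insert \eqref{eq:density}. For fixed $x$, substitute $\xi=\Psi_y(x)$, where $\Psi_y(x)=x+\sqrt t\,y$. This yields
\begin{equation}\label{eq:omega}
\|\varrho\|^2\le\tr(H)\int_{\R^d}\|y\|_2^2\,\omega_N(y)^2\,\phi_H(y)\rd y,
\end{equation}
where, with $\mathcal A_y=\{x\in\HH:\Psi_y(x)\in\HH\}$,
\[
\omega_N(y)^2=\int_0^1\!\!\int_{\mathcal A_y}\{\theta\,\beta^\top\Psi_y(x)\}^2\,\big\|N\{\Psi_{\theta y}(x)\}-N\{\Psi_y(x)\}\big\|_2^2\rd x\rd\theta.
\]

On $\mathcal A_y$, one has $\sqrt t>-\beta^\top y$. The Jacobian $1+\beta^\top y/(2\sqrt t)$ of $\Psi_y$ therefore exceeds $1/2$ there. This Jacobian is also the derivative of $t\mapsto t+\sqrt t\,\beta^\top y$, so $\Psi_y$ is injective on $\mathcal A_y$. Since $\Psi_{\theta y}(x)=(1-\theta)x+\theta\Psi_y(x)$, one also has $\mathcal A_y\subseteq\mathcal A_{\theta y}$ and $\theta\beta^\top\Psi_y(x)\le\beta^\top\Psi_{\theta y}(x)$. The triangle inequality and a change of variables in each term now give, for any matrix-valued $N$,
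\[
\sup_y\omega_N(y)\le2\sqrt2\,\Big\{\int_\HH t^2\|N(x)\|_2^2\rd x\Big\}^{1/2}.
\]
With \eqref{eq:omega}, this proves that $\|\varrho\|\le Ch$.

If $N$ is continuous with compact support in $\HH$, then $\omega_N(y)\to0$ as $y\to0$, by dominated convergence. Such functions are dense for the weighted norm above, and $N\mapsto\omega_N(y)$ is a seminorm. The convergence thus extends to $N=D^2f$. By \eqref{eq:omega} and the Cauchy--Schwarz inequality,
\[
\|\varrho\|^2\le\sqrt3\,\tr^2(H)\Big(\int\omega_N^4\,\phi_H\Big)^{1/2}=o(h^2).
\]

It remains to bound the quadratic form $B$ from below. By compactness, it suffices to show that a positive semidefinite $H$ with $B(H)=0$ is zero. For such an $H$, integration by parts gives $\E[\tr\{HD^2\varphi(X)\}]=0$ for all $\varphi\in C_c^\infty(\HH)$. By a cutoff at infinity, this extends to $\varphi(x)=\chi(t)e^{\mathrm iz^\top x}$, where $\chi\in C_c^\infty(0,\infty)$ and $z\perp\beta$.

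The case $z=0$ gives $b\,\E\{\chi''(T)\}=0$ for all $\chi$. The density of $T$ cannot be affine on $(0,\infty)$, so $b=0$ and $H\beta=0$. The general case then reads $z^\top Hz\,\E\{\chi(T)e^{\mathrm iz^\top X}\}=0$. Choose $\chi$ with $\E\{\chi(T)\}\ne0$. Then $z^\top Hz=0$ for all small $z\perp\beta$, whence $H=0$.
\end{proof}

\subsection{The boundary strip}

\begin{lemma}\label{lem:strip}
Under \eqref{eq:S}, the quantity $\mathcal E(r)=\int_{\{0<t<r\}}(\beta^\top\nabla f)^2$ is finite and tends to $0$ with $r$. For all $\tau>0$ and all $H$,
\[
\|K(f\ind_{\{t\le\tau\}})\|^2\le6\|f\|_\infty F(\tau)(1+\sqrt{b/\tau})+4b^2\mathcal E(b).
\]
\end{lemma}

\begin{proof}
For almost every $z\perp\beta$, the function $g(t)=f(t\beta+z)$ satisfies $\int t^2g''^2<\infty$. Hence $g'$ has a limit at infinity, which is zero because $g$ is bounded. Hardy's inequality $\int_0^\infty(\int_t^\infty|u|)^2\rd t\le4\int_0^\infty t^2u^2\rd t$ (Hardy et al., 1952, Theorem~328) gives $\int g'^2\le4\int t^2g''^2$. Integrating in $z$ shows that $\beta^\top\nabla f\in L^2(\HH)$, which proves the first claim.

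Let $q(t)=\int_{\beta^\perp}f(t\beta+z)^2\rd z$ and $M=\|f\|_\infty F(\tau)$, so that $\int_0^\tau q\le M$. Put $\sigma=\min(\tau,b)$. For $t,t'\in(0,\sigma)$, the Cauchy--Schwarz inequality gives $q(t)\le2q(t')+2\sigma\mathcal E(b)$. Averaging over $t'$ yields $q(t)\le2M/\sigma+2\sigma\mathcal E(b)$. By Jensen's inequality and Lemma~\ref{lem:kernel},
\[
\|K(f\ind_{\{t\le\tau\}})\|^2\le\int_0^\tau q(t)(1+\sqrt{b/t})\rd t\le2M+2\sqrt{b\sigma}\,\{2M/\sigma+2\sigma\mathcal E(b)\}.
\]
The stated bound follows, since $\sigma\le b$ and $\sqrt{b/\sigma}\le1+\sqrt{b/\tau}$.
\end{proof}

\subsection{Sums of negative powers}

The last lemma is a standard truncation argument.

\begin{lemma}\label{lem:sums}
Let $0<\gamma<q$ and $\tau=\min_iT_i$. The following are equivalent:
\[
\text{(i) }\sum_{i=1}^nT_i^{-q}=O_P(n^{q/\gamma});\qquad \text{(ii) }1/\tau=O_P(n^{1/\gamma});\qquad \text{(iii) }F(t)=O(t^\gamma).
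\]
The same holds with $o$ in place of $O$ throughout.
\end{lemma}

\begin{proof}
The sum is at least $\tau^{-q}$, so (i) implies (ii). For $\eta>0$, let $t_n=\eta n^{-1/\gamma}$. The identity $\Pr(\tau>t_n)=\{1-F(t_n)\}^n$ and the monotonicity of $F$ show that (ii) and (iii) are equivalent.

On the event $\tau>t_n$, the sum equals $\sum_iT_i^{-q}\ind_{\{T_i>t_n\}}$, whose mean is at most $nq\int_{t_n}^\infty t^{-q-1}F(t)\rd t$. Under (iii) and for fixed $\eta$, this bound is $O(n^{q/\gamma})$, or $o(n^{q/\gamma})$ in the second version. Since the event has probability close to $1$ for small $\eta$, Markov's inequality gives (i).
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22.

Bandyopadhyay, U. and Modak, S. (2018). Bivariate density estimation using normal-gamma kernel with application to astronomy. arXiv:1801.08300.

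Belzile, L. R., Desgagn\'e, A., Genest, C. and Ouimet, F. (2022). Normal approximations for the multivariate inverse Gaussian distribution and asymmetric kernel smoothing on $d$-dimensional half-spaces. arXiv:2209.04757. Statement numbers refer to the version whose Section~2 contains the normal approximations.

Bertin, K., Genest, C., Klutchnikoff, N. and Ouimet, F. (2023). Minimax properties of Dirichlet kernel density estimators. \emph{J. Multivariate Anal.} 195.

Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. \emph{J. Statist. Plann. Inference} 141.

Bouezmarni, T. and Rombouts, J. V. K. (2010). Nonparametric density estimation for multivariate bounded data. \emph{J. Statist. Plann. Inference} 140.

Chen, S. X. (2000). Probability density function estimation using gamma kernels. \emph{Ann. Inst. Statist. Math.} 52.

Chernozhukov, V. and Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

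Chhikara, R. S. and Folks, J. L. (1974). Estimation of the inverse Gaussian distribution function. \emph{J. Amer. Statist. Assoc.} 69.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14.

Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1952). \emph{Inequalities}, 2nd ed. Cambridge University Press.

Igarashi, G. and Kakizawa, Y. (2014). Re-formulation of the inverse Gaussian, reciprocal inverse Gaussian, and Birnbaum--Saunders kernel estimators. \emph{Statist. Probab. Lett.} 84.

Joe, H., Seshadri, V. and Arnold, B. C. (2012). Multivariate inverse Gaussian and skew-normal densities. \emph{Statist. Probab. Lett.} 82.

Jones, M. C. (2016). On bivariate transformation of scale distributions. \emph{Comm. Statist. Theory Methods} 45.

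Marron, J. S. and H\"ardle, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. \emph{J. Multivariate Anal.} 20.

Minami, M. (2003). A multivariate extension of inverse Gaussian distribution derived from inverse relationship. \emph{Comm. Statist. Theory Methods} 32.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.

Scaillet, O. (2004). Density estimation using inverse and reciprocal inverse Gaussian kernels. \emph{J. Nonparametr. Stat.} 16.

Shuster, J. (1968). On the inverse Gaussian distribution function. \emph{J. Amer. Statist. Assoc.} 63.

Sirazhdinov, S. Kh. and Mamatov, M. (1962). On convergence in the mean for densities. \emph{Theory Probab. Appl.} 7.
\par}

\end{document}
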